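\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the convergence theorem for the GRMS iterative method for generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen and Han introduced the generalized relaxation-based matrix splitting (GRMS) method for the system $Ax-B|x|=b$. They proved that if the relaxation parameter and five matrix norms associated with the method satisfy two inequalities, then the system has exactly one solution and the method converges to it from every starting point. We give a short proof of this theorem under the same hypotheses. The two inequalities make one GRMS step a contraction in a weighted maximum norm, so existence, uniqueness and convergence follow together. The proof uses no comparison matrix, spectral radius or root criterion, and it yields an explicit error bound.
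\end{abstract}

\noindent\textbf{Keywords:} Generalized absolute value equations, Matrix splitting, Weighted maximum norm, Contraction, Convergence

\section{Introduction}\label{sec:intro}

For given $A,B\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, consider the system of generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|-b=0
\end{equation}
in the unknown $x\in\mathbb{R}^n$, with the absolute value taken componentwise. Its study goes back to Rohn \cite{rohn}. The case $B=I$ is known as the system of absolute value equations (AVEs).

Many methods for \eqref{eq:gave} carry an auxiliary vector $y$ that stands for $|x|$, and update $x$ and $y$ in turn. Examples are the SOR-like iteration for AVEs \cite{kema}, the shift-splitting fixed point iteration \cite{lild} and the relaxation-based matrix splitting (RMS) iteration \cite{song}. Li, Chen and Han \cite{lch} placed these and several other schemes in one framework, the GRMS method. Their main result \cite[Theorem~1]{lch}, restated as Theorem~\ref{thm:main} below, derives both the unique solvability of \eqref{eq:gave} and the convergence of the method from the two scalar inequalities \eqref{eq:con1} and \eqref{eq:con2}. Their proof has four parts.
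\begin{enumerate}
\item[(i)] The differences of consecutive iterates are bounded by means of a nonnegative $2\times2$ matrix~$T$.
\item[(ii)] Assuming $\rho(T)<1$, the Neumann series of $T$ shows that the iterates form a Cauchy sequence.
\item[(iii)] A root criterion for real quadratics, applied to the characteristic polynomial of $T$, gives $\rho(T)<1$.
\item[(iv)] Uniqueness is obtained from a second set of estimates.
\end{enumerate}
The same four parts appear in the analysis of a generalized Newton-based splitting method \cite{lichen} and in a later treatment of the SOR-like iteration \cite{llch}. The recent analysis of a maximum-based iteration in \cite{skd} also uses a matrix Neumann series and a separate uniqueness argument. Convergence without a solvability assumption is reported for another extension of the RMS method in \cite{ems}, whose proof we have not examined.

Our purpose is to replace (i)--(iv) by one contraction estimate. The hypotheses allow us to choose a number $w>0$ such that a GRMS step shrinks distances in the norm $\max\{\|x\|,\|y\|/w\}$, and the theorem follows at once.

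The tools are classical. Weighted block maximum norms, and the observation that a Gauss--Seidel sweep preserves contraction in such a norm, can be found in Bertsekas and Tsitsiklis \cite[Section~3.1]{bt}. For AVEs, Ke and Ma \cite{kema} measured the error of the pair $(x,y)$ in a weighted Euclidean norm whose weight is fixed by the relaxation parameter, and Chen, Yu and Han \cite{cyh} obtained unique solvability by applying Banach's theorem to maps of $x$ alone. The convergence condition of \cite{lild} amounts to asking that the unweighted maximum norm of the corresponding matrix $T$ be less than one. What we add is that a maximum norm with a freely chosen weight covers the whole range of \cite[Theorem~1]{lch}, including the momentum term, and that the weight can be read directly from the hypotheses.

Section~\ref{sec:method} recalls the method. Section~\ref{sec:conv} contains the proof and two corollaries. Section~\ref{sec:compar} compares the resulting rate with that of \cite{lch}, and Section~\ref{sec:concl} concludes.

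\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $I$ for the identity matrix and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors are componentwise. For $w>0$ we use the norm
\[
\|(x,y)\|_w=\max\{\|x\|,\ \|y\|/w\}
\]
on $\mathbb{R}^n\times\mathbb{R}^n$.

\section{The GRMS iterative method}\label{sec:method}

Fix $\theta>0$ and $Q,H\in\mathbb{R}^{n\times n}$, together with splittings $A=M-N$ and $Q=Q_1-Q_2$ in which $M$ and $Q_1$ are nonsingular. Define $F(x,y)=(x^+,y^+)$ by
\begin{equation}\label{eq:F}
\begin{cases}
x^+=M^{-1}Nx+M^{-1}BQy+M^{-1}b,\\
y^+=(1-\theta)y+\theta Q_1^{-1}Q_2y+\theta Q_1^{-1}|x^+|+Q_1^{-1}H(x^+-x).
\end{cases}
\end{equation}
The GRMS method iterates this map. The term containing $H$ is the momentum term, and the choice $Q=Q_1=I$, $H=0$ gives the RMS method.

\begin{algorithm}[H]
\caption{The GRMS method \cite[Algorithm~2]{lch}}\label{alg:grms}
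Start from any $x^{(0)},y^{(0)}\in\mathbb{R}^n$ and set $(x^{(k+1)},y^{(k+1)})=F(x^{(k)},y^{(k)})$ for $k=0,1,2,\ldots$.
\end{algorithm}

In residual form, \eqref{eq:F} reads
\[
M(x^+-x)=b-Ax+BQy,\qquad Q_1(y^+-y)=\theta(|x^+|-Qy)+H(x^+-x).
\]
Hence $(x,y)$ is a fixed point exactly when $Ax-BQy=b$ and $Qy=|x|$, that is,
\begin{equation}\label{eq:fix}
F(x,y)=(x,y)\quad\Longleftrightarrow\quad x\text{ solves \eqref{eq:gave} and }Qy=|x|.
\end{equation}

\section{Convergence analysis}\label{sec:conv}

We need only Banach's contraction principle. Its usual proof is included so that the argument is complete.

\begin{lemma}[\cite{banach}]\label{lem:banach}
A map $G$ of a finite-dimensional real normed space into itself with Lipschitz constant $\kappa<1$ has exactly one fixed point, and every sequence $z^{(k+1)}=G(z^{(k)})$ converges to it.
\end{lemma}

\begin{proof}
The increments $z^{(k+1)}-z^{(k)}$ have norm $O(\kappa^k)$, so they are summable and $z^{(k)}$ converges. The limit is fixed because $G$ is continuous. The distance $r$ between two fixed points satisfies $r\le\kappa r$, so $r=0$.
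\end{proof}

\begin{theorem}[{\cite[Theorem~1]{lch}}]\label{thm:main}
Let $\theta>0$ and $A,B,H,Q\in\mathbb{R}^{n\times n}$, and let $A=M-N$ and $Q=Q_1-Q_2$, where $M$, $Q_1$ and $Q$ are nonsingular. Put
\[
a=\|M^{-1}N\|,\quad c=\|M^{-1}BQ\|,\quad d=\|Q_1^{-1}Q_2\|,\quad \alpha=\|Q_1^{-1}\|,\quad \beta=\|Q_1^{-1}H\|,
\]
and abbreviate $p=\theta\alpha+2\beta$ and $q=|1-\theta|+\theta d$. Suppose that
\begin{equation}\label{eq:con1}
|aq-c\beta|<1
\end{equation}
and
\begin{equation}\label{eq:con2}
cp<(1-a)(1-q).
\end{equation}
Then for every $b\in\mathbb{R}^n$ the system \eqref{eq:gave} has exactly one solution $x^*$, and the iterates of Algorithm~\ref{alg:grms} converge to $(x^*,Q^{-1}|x^*|)$ from every starting pair.
\end{theorem}

\begin{proof}
The hypotheses give $aq-1<c\beta\le cp<1-a-q+aq$, so $a+q<2$. Thus $1-a$ and $1-q$ have a positive sum and, by \eqref{eq:con2}, a positive product, so both are positive. Now \eqref{eq:con2} says that $a+c\,\frac{p}{1-q}<1$. Taking $w$ slightly larger than $\frac{p}{1-q}$, we get
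\begin{equation}\label{eq:kappa}
\kappa:=\max\{a+cw,\ q+p/w\}<1.
\end{equation}

Take any two points of $\mathbb{R}^n\times\mathbb{R}^n$. Let $(\Delta x,\Delta y)$ be their difference, let $(\Delta x^+,\Delta y^+)$ be the difference of their images under $F$, and put $r=\|(\Delta x,\Delta y)\|_w$. Then $\|\Delta x\|\le r$ and $\|\Delta y\|\le wr$, so the first line of \eqref{eq:F} gives
\begin{equation}\label{eq:dx}
\|\Delta x^+\|\le a\|\Delta x\|+c\|\Delta y\|\le(a+cw)r\le\kappa r.
\end{equation}
In particular $\|\Delta x^+\|\le r$. Since $\||u|-|v|\|\le\|u-v\|$ for all $u,v\in\mathbb{R}^n$, the second line gives
\begin{equation}\label{eq:dy}
\|\Delta y^+\|\le q\|\Delta y\|+(\theta\alpha+\beta)\|\Delta x^+\|+\beta\|\Delta x\|\le(qw+p)r\le\kappa wr.
\end{equation}
Hence $\|(\Delta x^+,\Delta y^+)\|_w\le\kappa r$. By Lemma~\ref{lem:banach}, $F$ has exactly one fixed point and the iterates converge to it. By \eqref{eq:fix}, the map $x\mapsto(x,Q^{-1}|x|)$ is a bijection from the solutions of \eqref{eq:gave} onto the fixed points of $F$, and the theorem follows.
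\end{proof}

Nothing in the remainder of the paper is needed for Theorem~\ref{thm:main}.

\begin{remark}
The first inequality in each of \eqref{eq:dx} and \eqref{eq:dy} is the triangle inequality that \cite{lch} applies to consecutive iterates. The bounds $a<1$ and $q<1$, and the ratio $p/(1-q)$, occur in the uniqueness part of that proof. The saving comes from using this ratio to choose the norm, and from bounding $\|\Delta x^+\|$ simply by $r$ in \eqref{eq:dy}.
\end{remark}

\begin{remark}
The nonsingularity of $Q$ follows from the other hypotheses. Indeed, it was not used to prove $q<1$, and $q<1$ gives $\theta d<1-|1-\theta|\le\theta$. So $d<1$, and $Q=Q_1(I-Q_1^{-1}Q_2)$ is nonsingular. This covers the variant in \cite[Remark~1]{lch}, where $Q$ is not assumed to be nonsingular.
\end{remark}

An explicit choice of $w$ gives an error bound that holds from the first step.

\begin{corollary}\label{cor:rate}
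Under the hypotheses of Theorem~\ref{thm:main}, let $z^{(k)}=(x^{(k)},y^{(k)})$, $z^*=(x^*,Q^{-1}|x^*|)$ and
\[
\delta=(1-a)(1-q)-cp,\qquad w=\frac{1-a+p}{1-q+c},\qquad \kappa=1-\frac{\delta}{\max\{1-q+c,\ 1-a+p\}}.
\]
Then $0<\kappa<1$ and $\|z^{(k)}-z^*\|_w\le\kappa^k\|z^{(0)}-z^*\|_w$ for all $k\ge0$.
\end{corollary}

\begin{proof}
We have $\delta,w,p>0$, and substitution gives
\[
a+cw=1-\frac{\delta}{1-q+c},\qquad q+\frac{p}{w}=1-\frac{\delta}{1-a+p}.
\]
So \eqref{eq:kappa} holds for this $w$ and $\kappa$. Apply \eqref{eq:dx} and \eqref{eq:dy} to the points $z^{(k)}$ and $z^*$, and use induction on $k$.
\end{proof}

The hypotheses can also be solved for $\theta$.

\begin{corollary}\label{cor:theta}
In the notation of Theorem~\ref{thm:main}, conditions \eqref{eq:con1} and \eqref{eq:con2} hold together if and only if $a<1$, $c\alpha<(1-a)(1-d)$ and
\begin{equation}\label{eq:theta}
\frac{2c\beta}{(1-a)(1-d)-c\alpha}<\theta<\frac{2(1-a)-2c\beta}{(1-a)(1+d)+c\alpha}.
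\end{equation}
\end{corollary}

\begin{proof}
We have seen that \eqref{eq:con1} and \eqref{eq:con2} imply $a<1$. Conversely, $a<1$ and \eqref{eq:con2} imply $q<1$ and place both $aq$ and $c\beta$ in $[0,1)$, which gives \eqref{eq:con1}. It remains to rewrite \eqref{eq:con2} when $a<1$. Since $1-q=\min\{\theta,2-\theta\}-\theta d$, it is equivalent to the pair of inequalities
\[
2c\beta<\theta\big[(1-a)(1-d)-c\alpha\big],\qquad \theta\big[(1-a)(1+d)+c\alpha\big]<2(1-a)-2c\beta.
\]
The first forces $c\alpha<(1-a)(1-d)$, and under this condition the pair is \eqref{eq:theta}.
\end{proof}

\begin{remark}
The assumptions of \cite[Corollary~1]{lch} include $a<1$, $c(2\beta+\alpha)<(1-a)(1-d)$ and \eqref{eq:theta}. That result therefore follows from Corollary~\ref{cor:theta} and Theorem~\ref{thm:main}.
\end{remark}

\section{Comparison with the original analysis}\label{sec:compar}

Although \cite[Theorem~1]{lch} states no rate, the comparison theorems of \cite{lch} measure speed by the spectral radius of the matrix from its proof,
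\[
T=\begin{bmatrix}a&c\\ as+\beta&cs+q\end{bmatrix},\qquad s=\theta\alpha+\beta.
\]
One could shorten parts (ii) and (iv) of that proof by quoting Perov's fixed point theorem for matrix Lipschitz bounds \cite{perov}, but one would still have to form $T$ and prove $\rho(T)<1$. The proof in Section~\ref{sec:conv} needs neither step. The next result shows that weighted maximum norms nevertheless recover the same asymptotic rate.

\begin{proposition}\label{prop:rate}
Under the hypotheses of Theorem~\ref{thm:main} we have $\rho(T)<1$, and for each $\lambda\in(\rho(T),1)$ there is $\omega>0$ such that $F$ has Lipschitz constant at most $\lambda$ in the norm $\|\cdot\|_\omega$.
\end{proposition}

\begin{proof}
With $w$ and $\kappa$ as in \eqref{eq:kappa},
\[
T\begin{bmatrix}1\\ w\end{bmatrix}=\begin{bmatrix}a+cw\\ s(a+cw)+\beta+qw\end{bmatrix}\le\kappa\begin{bmatrix}1\\ w\end{bmatrix}.
\]
So $T$ is diagonally similar to a nonnegative matrix with row sums at most $\kappa$, and $\rho(T)\le\kappa<1$.

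The characteristic polynomial of $T$ is $\chi(t)=(t-a)(t-q)-c(st+\beta)$. Since $\chi(\max\{a,q\})\le0$, it has a real root that is at least $\max\{a,q\}$. Thus $\lambda>\rho(T)$ implies $\lambda>\max\{a,q\}$ and $\chi(\lambda)>0$. Put $\omega=(s\lambda+\beta)/(\lambda-q)>0$. Then
\[
a+c\omega<\lambda,\qquad q\omega+s\lambda+\beta=\lambda\omega.
\]
For $r=\|(\Delta x,\Delta y)\|_\omega$, the first inequality in \eqref{eq:dx} gives $\|\Delta x^+\|\le\lambda r$. The first inequality in \eqref{eq:dy} then gives $\|\Delta y^+\|\le\lambda\omega r$.
\end{proof}

The following example shows that the weight cannot be omitted.

\begin{example}
Let $n=1$, $A=M=1$, $B=\frac12$, $Q=Q_1=4$, $H=0$ and $\theta=1$. Then $a=q=\beta=0$, $c=2$ and $p=\frac14$, so \eqref{eq:con1} and \eqref{eq:con2} hold. Here
\[
F(x,y)=\Big(2y+b,\ \tfrac14|2y+b|\Big).
\]
The images of $(0,0)$ and $(0,1)$ differ by $2$ in the first component, so $F$ is not a contraction in the Euclidean norm or in the unweighted maximum norm. With $w=\frac13$, however, \eqref{eq:kappa} gives $\kappa=\frac34$.
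\end{example}

\section{Conclusions}\label{sec:concl}

Under conditions \eqref{eq:con1} and \eqref{eq:con2}, the GRMS step is a contraction in a weighted maximum norm. This proves the convergence theorem of Li, Chen and Han in full, gives an explicit error bound, and recovers their asymptotic rate through the choice of weight. The estimate \eqref{eq:dy} bounds the two parts of the momentum term separately, as the original proof does, so it cannot show any gain from momentum. Proving such a gain would require a finer estimate.

\end{document}
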